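# DOES THE FULL-HISTORY AUC BOUND NEED AN OPTIMAL SUMMARY PREDICTOR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem on temporal link prediction limits the optimal AUC that is lost when an interaction history is replaced by an additive summary. It assumes balanced labels in each evaluation group, a Lipschitz response to a decaying latent state, and bounded per-event errors. Its proof introduces the posterior given the summary, shows that this posterior is optimal for both squared loss and AUC, and converts one optimality gap into the other. We prove the theorem, under the same assumptions and with the same constant, without that posterior. To lose at most $\delta$, it is enough to round the reconstructed probability on a randomly shifted grid of width $\delta$. The analysis of this score comes down to one scalar inequality, proved by completing a square. The proof therefore also identifies a family of scores, each with at most $\lceil 1/\delta\rceil+1$ values, that meets the bound on average over the shift.

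## 1 INTRODUCTION

Lightweight temporal link predictors often replace a sequence of past events with a sum of event embeddings. To explain why this can work, Anonymous (2026, Theorem 1) bounds the resulting loss in optimal AUC. In their balanced latent-state model, recalled in Section 2, the summary yields an estimate $g$ of the true label probability $\eta$. The theorem says that the loss is at most $\sqrt2$ times the model's bound on the root mean squared error of $g$.

Bounding that error takes only the triangle inequality. The work lies in passing from probability error to AUC, and two approaches are available. The first ranks queries by $g$ itself (Clémençon et al., 2008; Agarwal, 2014). This is direct, but its standard analysis gives the constant $4$, and no analysis of this score can give $\sqrt2$ (Appendix A.2). The second, taken by Anonymous (2026), reaches $\sqrt2$ by replacing $g$ with the posterior given the summary and studying that posterior under two different losses. This leads us to ask: **can a direct argument prove the full bound?**

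It can, after one change to the score. Ranking by $g$ fails because a tiny difference between two estimates decides their order completely, even when its sign is wrong. Rounding on a randomly shifted grid usually turns such a difference into a tie. For nearby estimates, the expected outcome of the comparison is then linear in their difference, and the AUC loss can be compared with squared error one pair at a time.

This paper makes two contributions:

- **We give a direct proof of the full theorem.** One scalar inequality replaces the summary posterior, the Brier risks, the orthogonal decompositions, and the conversion between optimality gaps.
- **We exhibit scores that meet the bound.** Under the theorem's hypotheses, $\lfloor g/\delta+u\rfloor$ is within $\delta$ of the full-history optimum on average over $u\in[0,1)$, and hence for some fixed $u$.

## 2 PRELIMINARIES AND RELATED WORK

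### 2.1 Preliminaries

We use the model of Anonymous (2026). All maps are measurable.

**Queries and Evaluation.** A query has an evaluation group $B$, a context $C$ that includes $B$, and a label $Y\in\{0,1\}$ with $\mathbb P(Y=1\mid B)=1/2$. Its history $H$ consists of finitely many events with marks $m_i$ and ages $a_i\in(0,T]$.

For a real-valued score $f$, draw a positive and a negative query independently from group $b$. Then $\mathrm{AUC}_b(f)$ is the probability that the positive scores higher, plus half the probability of a tie. Write $\mathrm{AUC}(f)=\mathbb E_B[\mathrm{AUC}_B(f)]$.

**Latent State.** The label probability $\eta=\mathbb P(Y=1\mid H,C)$ has the form

$$
\eta=q_C(Z_0),\qquad Z_0=\sum_i e^{Aa_i}\big(v_C(m_i)+r_i\big),\qquad \|r_i\|_2\le\varepsilon. \tag{1}
$$

Here $q_C:\mathbb R^d\to[0,1]$ is $L$-Lipschitz, and $\|e^{Aa}\|_{\rm op}\le e^{-\beta a}$ for all $a\ge0$, with $\beta>0$. Events may be dependent, and the corrections $r_i$ may depend on earlier events.

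**Additive Summary.** The summary is $S=\sum_i\phi(m_i,a_i)\in\mathbb R^p$. For each context, a linear map $D_C:\mathbb R^p\to\mathbb R^d$ satisfies

$$
\|D_C\phi(m,a)-e^{Aa}v_C(m)\|_2\le\rho e^{-\beta a} \tag{2}
$$

for every admissible mark $m$ and every $a\in[0,T]$. We assume that

$$
\mathcal M_{\beta,T}=\mathbb E\Big[\Big(\sum_i e^{-\beta a_i}\Big)^2\Big]
$$

is finite, as it is for the uniformly bounded event counts of the original statement. The suprema of $\mathrm{AUC}(f)$ over functions of $(H,C)$ and of $(S,C)$ are denoted by $\mathrm{AUC}^*_{H,C}$ and $\mathrm{AUC}^*_{S,C}$.

### 2.2 Related Work

**Full-History Advantage.** The model and the bound are due to Anonymous (2026), whose Appendix E.1 contains the only earlier proof we know. We keep its reconstruction estimate and its comparison of two queries from the same group, and we prove what we need of both.

**Bipartite Ranking.** The expression of AUC through pairwise differences of label probabilities is classical (Clémençon et al., 2008, Example 1). For balanced labels it implies $\mathrm{AUC}(\eta)-\mathrm{AUC}(g)\le4\,\mathbb E|\eta-g|$. Agarwal (2014) proves this plug-in bound and credits it to Clémençon & Robbiano (2011). We start from the same pairwise identity but analyze a different score.

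**Randomized Rounding.** Adding a uniform offset before rounding is known as dithering (Schuchman, 1964). Randomly shifted grids underlie the binning features of Rahimi & Recht (2007) and the analysis of interval calibration by Błasiok et al. (2023). Closest in spirit, Hartline et al. (2025) add noise to nearly calibrated predictions to control the loss of decisions that depend discontinuously on them. We borrow the device from this literature. Our contribution is the pairwise inequality (8), which turns it into the AUC bound with the required constant.

## 3 A DIRECT ROUTE TO THE BOUND

### 3.1 The Rounded Score

Given a tolerance $\delta>0$, reconstruct the label probability from the summary and round it:

$$
g=q_C(D_CS),\qquad f_u=\lfloor g/\delta+u\rfloor,\qquad u\in[0,1). \tag{3}
$$

All queries share the same offset $u$. Each $f_u$ is thus a deterministic function of $(S,C)$, with values in $\{0,\dots,\lceil1/\delta\rceil\}$.

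### 3.2 Rounding Gives the Full Guarantee

**Theorem 1 (Full-history advantage).** *In the setting of Section 2.1, let $\delta>0$ satisfy $\sqrt2\,L(\varepsilon+\rho)\sqrt{\mathcal M_{\beta,T}}\le\delta$. Then*

$$
\boxed{0\le \mathrm{AUC}^*_{H,C}-\mathrm{AUC}^*_{S,C}\le\delta.} \tag{4}
$$

*Moreover, for $U$ uniform on $[0,1)$,*

$$
\mathbb E_U[\mathrm{AUC}(f_U)]\ge \mathrm{AUC}^*_{H,C}-\delta. \tag{5}
$$

For $\delta\in(0,1/2)$, inequality (4) is Theorem 1 of Anonymous (2026). Inequality (5) is what our argument proves, and (4) follows from it. The complete proof is in Appendix A.1.

## 4 UNDERSTANDING THE SIMPLIFICATION

**What does the proof remove?** Both proofs use the reconstruction estimate, the pairwise AUC identity, and the second moment of a difference of two errors. The original proof connects these through four further arguments:

1. It introduces $\eta_S=\mathbb E[Y\mid S,C]$ and identifies $\mathbb E(\eta-\eta_S)^2$ as a gap between optimal Brier risks.
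2. It bounds that gap by the error of $g$, using a second orthogonal decomposition.
3. It proves that $\eta$ and $\eta_S$ maximize AUC for their information sets and computes both optima.
4. It compares the optima using the triangle and Cauchy–Schwarz inequalities within groups, and Jensen's inequality across groups.

We replace all four with inequality (8). This inequality concerns one fixed pair of queries and makes no reference to the data distribution. Its proof uses the unbiasedness of rounding and $2x\le1+x^2$.

**Can the rounding be removed as well?** Not if one simply ranks by $g$. Proposition 2 in Appendix A.2 gives a one-event instance of the model in which both $g$ and the unshifted score $f_0$ lose more than $\delta$.

## 5 CONCLUSION

In the balanced latent-state model, the full-history AUC bound can be proved without finding the best predictor based on the summary. Rounding the reconstructed probability on a randomly shifted grid already meets the bound on average, with the theorem's tolerance serving as the grid width.

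## REFERENCES

Shivani Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15, 2014. arXiv:1207.0268.

Anonymous. Does future link prediction on temporal text-attributed graphs need heavyweight modeling? Submission to ICLR 2027, 2026.

Jarosław Błasiok, Parikshit Gopalan, Lunjia Hu, and Preetum Nakkiran. A unifying theory of distance from calibration. In *STOC*, 2023. arXiv:2211.16886.

Stéphan Clémençon, Gábor Lugosi, and Nicolas Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2), 2008. arXiv:math/0603123.

Stéphan Clémençon and Sylvain Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. In *ICML*, 2011.

Jason Hartline, Yifan Wu, and Yunran Yang. Smooth calibration and decision making. arXiv:2504.15582, 2025.

Ali Rahimi and Benjamin Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, pp. 1177–1184, 2007.

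Leonard Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12(4), 1964.

## A THE ROUNDED SCORE: PROOF AND EXAMPLE

### A.1 Proof of Theorem 1

Draw a group $B$, and then two labeled queries independently from that group. Primes mark the second query. The offset $U$ is independent of these draws, and $\operatorname{sgn}0=0$.

*Proof.* **Step 1: Bound the reconstruction error.** Put $\xi=\eta-g$. By (1), (2), and the linearity of $D_C$,

$$
|\xi|\le L\Big\|\sum_i\big(e^{Aa_i}r_i+e^{Aa_i}v_C(m_i)-D_C\phi(m_i,a_i)\big)\Big\|_2
\le L(\varepsilon+\rho)\sum_i e^{-\beta a_i}.
$$

Since $\mathbb E[\xi\xi']=\mathbb E\big[\mathbb E[\xi\mid B]^2\big]\ge0$, the hypothesis on $\delta$ gives

$$
\mathbb E(\xi-\xi')^2\le2\,\mathbb E\xi^2\le\delta^2. \tag{6}
$$

**Step 2: Write AUC as an average over pairs.** Let $f$ be any score based on $(H,C)$. Given $B$, the two labels differ with probability $1/2$. In that case $(Y-Y')\operatorname{sgn}(f-f')$ is $1$, $0$, or $-1$ according as the positive query wins, ties, or loses, so its conditional mean is $2\,\mathrm{AUC}_B(f)-1$. When the labels agree it is zero. Hence

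$$
\mathrm{AUC}(f)-\tfrac12=\mathbb E[(Y-Y')\operatorname{sgn}(f-f')]=\mathbb E[(\eta-\eta')\operatorname{sgn}(f-f')]. \tag{7}
$$

The last equality follows by conditioning on $(H,C,H',C')$, since each context includes $B$ and the queries are independent given $B$.

**Step 3: Round one pair.** Fix the two queries and set

$$
x=\frac{\eta-\eta'}{\delta},\qquad t=\frac{g-g'}{\delta},\qquad K=f_U-f'_U.
$$

The integer $K$ satisfies $|K-t|<1$. Also $\mathbb E_UK=t$, because $\mathbb E_U\lfloor z+U\rfloor=z$ for every real $z$. We claim that

$$
|x|-x\,\mathbb E_U\operatorname{sgn}K\le\frac{1+(x-t)^2}{2}. \tag{8}
$$

Swapping the queries negates $x$, $t$, and $K$, so we may assume $x\ge0$. If $t\ge1$, then $K>0$ and the left side is zero. If $t<1$, then $K$ is an integer at most $1$, so $\operatorname{sgn}K\ge K$. The left side is then at most

$$
x-xt\le\frac{1+x^2}{2}-xt+\frac{t^2}{2}=\frac{1+(x-t)^2}{2}.
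$$

This proves (8).

Now average over the pair, noting that $x-t=(\xi-\xi')/\delta$. For every score $f$ based on $(H,C)$, applying (7), (8), and (6) in turn gives

$$
\mathrm{AUC}(f)-\mathbb E_U[\mathrm{AUC}(f_U)]
\le\delta\,\mathbb E\big[|x|-x\,\mathbb E_U\operatorname{sgn}K\big]
\le\frac\delta2+\frac{\mathbb E(\xi-\xi')^2}{2\delta}
\le\delta.
$$

The expectations can be interchanged because the integrands are bounded. Taking the supremum over $f$ proves (5). Each $f_u$ is a function of $(S,C)$, and $(S,C)$ is a function of $(H,C)$. Therefore $\mathbb E_U[\mathrm{AUC}(f_U)]\le\mathrm{AUC}^*_{S,C}\le\mathrm{AUC}^*_{H,C}$, and (4) follows. □

**Other reconstructions.** The temporal model enters only through $2\,\mathbb E(\eta-g)^2\le\delta^2$. With labels balanced in each group, the proof thus applies to any $[0,1]$-valued function $g$ of $(S,C)$ that satisfies this inequality. This includes the nonlinear reconstructions in equation (26) of Anonymous (2026).

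### A.2 Scores Without Rounding or Without a Shift

The following example is not used in the proof of Theorem 1. It places a familiar obstruction, a nearly constant estimate with the wrong ordering, inside the temporal model. Compare Table 1 of Hartline et al. (2025).

**Proposition 2 (Failure of the unrounded and unshifted scores).** *There is an instance satisfying the hypotheses of Theorem 1 with $\delta=0.48$ in which*

$$
\mathrm{AUC}^*_{H,C}-\mathrm{AUC}(g)=\mathrm{AUC}^*_{H,C}-\mathrm{AUC}(f_0)=\tfrac12>\delta.
$$

*Proof.* Take one group, a constant context, and one event of age $T=1$ whose mark $m$ is uniform on $\{-1,1\}$. Let $d=p=1$, $\beta=-A=\ln2$, $r_1=0$, and $D_C=1$, and define

$$
v_C(m)=\frac m2,\qquad \phi(m,a)=-\frac{2^{-a}m}{10},\qquad q_C(z)=\min\{1,\max\{0,\tfrac12+z\}\}.
$$

Then $\eta=\frac12+\frac m4$, so the labels are balanced. Conditions (1) and (2) hold with $L=1$, $\varepsilon=0$, and $\rho=3/5$. Since $\mathcal M_{\beta,T}=1/4$, the condition on $\delta$ reads $0.3\sqrt2\le0.48$, which is true.

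By (7), a score $f(m)$ has

$$
\mathrm{AUC}(f)=\tfrac12+\tfrac14\operatorname{sgn}\big(f(1)-f(-1)\big),
$$

so $\mathrm{AUC}^*_{H,C}=3/4$. However, $g(1)=0.45<0.55=g(-1)$ and $f_0(1)=0<1=f_0(-1)$. Both scores therefore have AUC $1/4$. □
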